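# Infinite-horizon control problems and limits of exact finite-horizon extremals for typical payoffs

Claude

*Autonomous unpublished manuscript*

**Definitions and notation.** Let $\mathbf X=\mathbb R^m$ with the maximum norm, let $\mathbf T=[0,\infty)$, and give $\mathfrak X=C(\mathbf T,\mathbf X)$ the topology of uniform convergence on bounded intervals. Put $\operatorname{dist}_R(x,x')=\max_{[0,R]}|x-x'|$.

Two continuous functions on $\mathbf T$ are fixed throughout. The function $\omega$ decreases strictly to $0$ and will bound the tail of the payoff. The function $\Lambda\ge1$ increases strictly to $\infty$ and will bound the instability of the system.

Let $h(t,x)$ be measurable in $t$ and of class $C^\ell$ in $x$, where $\ell\ge1$. Write $|h(t)|_\ell$ for the supremum of the moduli of all its $x$-derivatives of orders $0,\dots,\ell$. The functions with finite norm
$$\|h\|_\ell=\sup_{T\ge0}\frac1{\omega(T)}\int_T^\infty|h(t)|_\ell\,dt$$
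form a Banach space $\mathfrak H^\ell$. The intersection $\mathfrak H^\infty$ of these spaces is a Fréchet space.

A Borel set $\mathcal A\subset\mathfrak H^\ell$ is *prevalent* [8] if there is a random element $\phi$, taking values in a compact set, such that $h+\phi\in\mathcal A$ almost surely for each fixed $h$. Prevalent sets are dense. A property holds for *typical* $h$ if it holds on a prevalent $G_\delta$ set, so that it is generic both in measure and in category.

**The control system.** For a nonempty compact set $P$ in a Euclidean space, consider
$$\dot x=f(t,x,u),\qquad x(0)=\xi\in\mathbf X,\qquad u\in P.\tag{1}$$

Condition **I**: $f$ is measurable in $t$ and continuous in $(x,u)$. For a locally summable $L$ with $\int_0^TL\,dt=O(\Lambda(T))$,
$$|f(t,0,u)|\le L(t),\qquad |f(t,x,u)-f(t,x',u)|\le L(t)|x-x'|.$$

Let $\Pi$ be the compact metrizable space of generalized controls on $\mathbf T$. Ordinary controls are dense in it, and the trajectory $x(\cdot\,;\xi,\mu)\in\mathfrak X$ is continuous in $(\xi,\mu)\in\mathbf X\times\Pi$; see [1, 15].

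**The control problem.** Given a function $g$ and a perturbation $h\in\mathfrak H^1$, put
$$J^h_T(\xi,u)=\int_0^T\big[g(t,x(t),u(t))+h(t,x(t))\big]dt,\qquad J^h=\lim_{T\to\infty}J^h_T\to\max.\tag{2}$$

Condition **II**: $g$ satisfies **I**. Moreover, $\int_T^\infty|g(t,x(t),u(t))|\,dt=O(\omega(T))$ uniformly over the solutions of (1) with $\xi$ in a bounded set.

Condition **III**: the sets $\{(f(t,x,u),z):u\in P,\ z\le g(t,x,u)\}$ are convex.

These are the basic hypotheses of Khlopin [1], with sublinear growth and a variable initial state. They persist when $h$ is added to $g$. The functionals $J^h_T$ and $J^h$ extend continuously to $\mathbf X\times\Pi$. By **III** and Filippov's lemma, a generalized control can be replaced by an ordinary one with the same trajectory and an integrand that is almost everywhere no smaller. In particular, optimal controls exist.

A process $(x^*,u^*)$ is *locally optimal* if it maximizes $J^h(\xi,\cdot)$ among the processes whose trajectories lie in some neighbourhood of $x^*$ in $\mathfrak X$.

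By **II** and Gronwall's inequality, for each $R$ there is $C_0$ such that, for $|\xi|,|\xi'|,\|h\|_1\le R$, $\mu\in\Pi$ and $t\le T$,
$$|J^h(\xi,\mu)-J^h_T(\xi,\mu)|\le C_0\,\omega(T),\tag{3}$$
$$|x(t;\xi,\mu)-x(t;\xi',\mu)|+|J^h_T(\xi,\mu)-J^h_T(\xi',\mu)|\le e^{C_0\Lambda(T)}|\xi-\xi'|,\tag{4}$$
$$|J^h_T(\xi,\mu)-J^h_t(\xi,\mu)|\le v_h(T)-v_h(t),\qquad 0\le v_h(T)\le e^{C_0\Lambda(T)}.\tag{5}$$
Here $v_h(T)=(1+R)\exp\int_0^TL\,dt+\int_0^T|h(t)|_1dt$, with $L$ common to $f$ and $g$.

**Exact extremals.** Let $\mathcal H(x,t,u,\lambda,\psi)=\psi\cdot f+\lambda(g+h)$. The maximum principle consists of (1) and the relations
$$-\dot\psi\in\partial_x\mathcal H(x,t,u,\lambda,\psi),\qquad \mathcal H(x,t,u,\lambda,\psi)=\max_{u'\in P}\mathcal H(x,t,u',\lambda,\psi)\quad\text{a.e.},\tag{6}$$
where $\partial_x$ is the Clarke gradient. A *$T$-extremal* is a solution of (1), (6) on $[0,T]$ with $\lambda=1$ and $\psi(T)=0$. Every strong local maximizer of $J^h_T(\xi,\cdot)$ is a $T$-extremal [7, Theorem 5.2.1]. The case $\lambda=0$ is excluded because $\psi(T)=0$ would then force $\psi\equiv0$.

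Call a trajectory *recoverable* if it is a locally uniform limit of trajectories of $T_n$-extremals with the same initial state, where $T_n\to\infty$. These are the trajectories that can be found by truncating the horizon and solving the Pontryagin boundary value problem.

Corollary 4 of [1] recovers some optimal trajectory. Corollary 5 there treats every optimal trajectory, but its approximations need not satisfy the maximum condition. A comment in the source file of [1] asks whether every optimal trajectory can be represented as such a limit.

We answer this question for typical $h\in\mathfrak H^\ell$, for all initial states at once. The answer is positive throughout the class **I–III** if and only if
$$\liminf_{T\to\infty}\ \omega(T)\,\Lambda(T)^{\ell-1}=0$$
(for finite $\ell$; see Corollary 1). For $\ell=1$ this is no restriction.

The following example shows that a perturbation is needed, and that it must be allowed to depend on time in a nonstationary way.

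**Example.** Let $\dot y=u(1-y)$, $\dot z=0$, $u\in[0,1]$ and $\xi=(0,\zeta)$. Take the integrand $e^{-t}G(y,z)$, where $G$ is any bounded Lipschitz $C^2$ function that is sufficiently $C^2$-close to $y^2/2-zy$ on $[0,1]^2$. Then for some $\zeta$ the control $u\equiv1$ is optimal, and its trajectory is not recoverable.

Indeed, put $Q(y)=\int_0^y(1-\eta)G_y(\eta,\zeta)\,d\eta$. Since $Q(1)$ is close to $1/6-\zeta/2$, we can choose $\zeta\in(0,1)$ with $Q(1)=0$. The function $G_y$ increases strictly in $y$. So it changes sign at a single point $y_c\in(0,1)$, and $Q<0$ on $(0,1)$.

With $s(t)=\int_0^t(1-u)$ we have $e^{-t}=(1-y)e^{-s}$. Integrating by parts twice, we find that the payoff equals
$$G(0,\zeta)+\lim_{t\to\infty}e^{-s}Q(y)+\int_0^\infty e^{-s}Q(y)\,\dot s\,dt\le G(0,\zeta).$$
Equality holds for $u\equiv1$, and for this control $y\to1$.

Suppose a $T$-extremal has $y(T)>y_c$. Its switching function $\sigma=\psi_y(1-y)$ satisfies $\dot\sigma=-e^{-t}(1-y)G_y$ and $\sigma(T)=0$. It increases strictly while $y<y_c$ and is positive afterwards, until time $T$. Hence $u=0$ before some $t_0\ge0$ and $u=1$ after it, with $\sigma(t_0)\ge0$. But then $\sigma(t_0)=e^{-t_0}Q(y(T))<0$, a contradiction. Thus no $T$-extremal passes $y_c$.

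**Recovery of optimal trajectories.** We surround an optimal trajectory by $k+1$ nested shells. If $J_T^h$ has no local maximum inside them, its maxima over the shells increase, and their total variation is $O(\omega(T))$. A small random perturbation makes this exponentially unlikely in $k$.

**Lemma.** *Assume **I–III** and fix $R\in\mathbb N$. Let $R+1\le T'\le T''$, let $k\ge\Lambda(T'')$ be an integer, and let $\varepsilon\ge\max\{\omega(T'),e^{-k}\}$. There are an open set $\mathcal O\subset\mathfrak H^1$ and a finite linear combination $\phi$ of elements of $\mathfrak H^\infty$, with independent coefficients uniform on $[-1,1]$, such that:*

*(a) $\|\phi\|_r\le C_r(R)\,\varepsilon k^{r-1}$ for every $r\in\mathbb N$, where $C_r(R)$ does not depend on $T',T'',k,\varepsilon$;*

*(b) $\mathsf P(h+\phi\notin\mathcal O)\le2^{-k}$ whenever $\|h\|_1\le R$.*

*Moreover, the following hold if $h\in\mathcal O$, $\|h\|_1\le R$ and $|\xi|\le R$.*

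*(c) Let $(x^*,u^*)$ maximize $J^h(\xi,\cdot)$ among the processes with $\operatorname{dist}_R(x,x^*)\le1/R$. Then for every $T\in[T',T'']$ there is a strong local maximizer $(x,u)$ of $J^h_T(\xi,\cdot)$ with $\operatorname{dist}_R(x,x^*)\le1/R$ and $J^h_T(\xi,u)\ge J^h_T(\xi,u^*)$.*

*(d) If $\varepsilon\ge k\,\omega(T')$, every connected set of optimal trajectories from $\xi$ has $\operatorname{dist}_R$-diameter at most $1/R$.*

*Proof.* Constants denoted by $C$ depend only on $R$ and the problem.

*1. The perturbation.* Trajectories with $|\xi|\le R$ are equicontinuous on $[0,R+1]$ and are bounded there by some $C_*$. Choose finitely many times $s_i\in[0,R]$ so that the vector $Y(x)=(x_q(s_i))\in\mathbb R^N$, indexed by the pairs $\nu=(i,q)$ with $1\le q\le m$, satisfies
$$|Y(x)-Y(x')|\le\frac1{2R}\ \Longrightarrow\ \operatorname{dist}_R(x,x')\le\frac1R\tag{7}$$
for all such trajectories.

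Put $\delta=1/(2R(k+3))$. Choose $\tau\in(0,1)$ so that these trajectories move by at most $\delta/8$ on each $[s_i,s_i+\tau]$. Let $\kappa_i\ge0$ be smooth, supported in $(s_i,s_i+\tau)$, with integral $1$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Define
$$\phi(t,x)=w\sum_{\nu=(i,q)}\ \sum_{b\in\mathbb Z,\ |b|\delta\le C_*+1}a_{\nu,b}\,\kappa_i(t)\,\chi(x_q/\delta-b),\qquad w=\frac{A\varepsilon}{k}.$$
The $a_{\nu,b}$ are the random coefficients, and the constant $A$ will be chosen in step 3. For fixed $\nu$ the summands have disjoint supports, and $\phi=0$ for $t\ge R+1$. Hence $\|\phi\|_r$ is at most a constant times $w\delta^{-r}$, which is (a).

*2. The set $\mathcal O$.* Take a net $\Xi$ in the ball $|\xi|\le R$ of mesh $e^{-C_0k}\min\{\varepsilon/k,\delta/16\}$. Since $\varepsilon\ge e^{-k}$, at most $e^{Ck}$ points are needed. By (4), each $\xi$ in the ball has a neighbour $\xi'\in\Xi$ such that
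$$\operatorname{dist}_R\big(x(\cdot\,;\xi,\mu),x(\cdot\,;\xi',\mu)\big)\le\frac\delta{16},\qquad |J^h_T(\xi,\mu)-J^h_T(\xi',\mu)|\le\frac\varepsilon k\tag{8}$$
for all $\mu\in\Pi$, $T\le T''$ and $\|h\|_1\le R$.

Consider the pairs $(\xi',c)\in\Xi\times\mathbb Z^N$ with $|c|\delta\le C_*+1$. There are at most $e^{Ck}$ of them. For each pair and $j=1,\dots,k+1$, put
$$\varrho(\mu)=\big|Y(x(\cdot\,;\xi',\mu))/\delta-c\big|,\qquad \Sigma_j=\{\mu\in\Pi:|\varrho(\mu)-j|\le\tfrac18\},$$
$$M_j(T,h)=\max_{\mu\in\Sigma_j}J^h_T(\xi',\mu).$$
The shells $\Sigma_j$ are compact and do not depend on $h$ or $T$.

Set $B=2C_0+2$. Call $(\xi',c,T)$ *flat* for $h$ if all the shells are nonempty and
$$\sum_{j=1}^k|M_{j+1}(T,h)-M_j(T,h)|\le B\varepsilon.\tag{9}$$
Let $\mathcal O$ consist of those $h$ that have no flat triple with $T\in[T',T'']$. Each $M_j$ is continuous in $(T,h)$ and $[T',T'']$ is compact, so $\mathcal O$ is open.

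*3. Proof of (b).* Fix $h$, a horizon $T\in[T',T'']$, and a pair $(\xi',c)$ with nonempty shells. Write $M_j=M_j(T,h+\phi)$. Assign to the coefficient $a_{\nu,b}$ the level $|b-c_\nu|$.

If $\mu\in\Sigma_j$, its trajectory from $\xi'$ satisfies $|x_q(t)/\delta-c_\nu|\le j+\frac14$ on the support of $\kappa_i$. It therefore misses all summands of level greater than $j$. Thus $M_j$ depends only on the coefficients of level at most $j$.

The shell $\Sigma_j$ is the union of at most $2N$ nonempty compact faces. Each face is given by $|Y_\nu/\delta-b|\le\frac18$, with $b=c_\nu\pm j$. For every control in this face, the summand $(\nu,b)$ contributes exactly $w\,a_{\nu,b}$ to the payoff. The maximum over the face is therefore $w\,a_{\nu,b}$ plus a function of the other coefficients.

Since $M_j$ equals one of these maxima, for every Borel set $E\subset\mathbb R$ we obtain
$$\mathsf P\big(M_j\in E\mid\text{coefficients of level}<j\big)\le2N\,\frac{\operatorname{mes}E}{2w}.$$
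By successive conditioning, the vector $(M_{j+1}-M_j)_{j=1}^k$ has density at most $(N/w)^k$. The set $\{\sum|z_j|\le\beta\}\subset\mathbb R^k$ has volume $(2\beta)^k/k!\le(2e\beta/k)^k$. Hence
$$\mathsf P\Big(\sum_{j=1}^k|M_{j+1}-M_j|\le(B+2)\varepsilon\Big)\le\Big(\frac{2e(B+2)N}{A}\Big)^k.\tag{10}$$

By (5), we can select at most $e^{Ck}$ horizons in $[T',T'']$ so that every $T$ in this interval has a selected $\tilde T$ with $|v_h(T)-v_h(\tilde T)|\le\varepsilon/k$. As $\phi$ vanishes after $T'$, passing from $T$ to $\tilde T$ changes each $M_j$ by at most $\varepsilon/k$. A flat triple thus implies the event in (10) for a selected horizon.

Summing over the pairs and the selected horizons gives $\mathsf P(h+\phi\notin\mathcal O)\le(C/A)^k$, with $C$ independent of $A$. Take $A=2C$.

*4. Proof of (c).* Choose $\xi'$ as in (8), and choose $c$ with $\varrho(u^*)\le\frac12$. Put
$$D_j=\{\mu:\varrho(\mu)\le j+\tfrac18\},\qquad m_j=\max_{\Sigma_j}J^h_T(\xi,\cdot),$$
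with $m_j=-\infty$ if the shell is empty. By (7) and (8), every control in $D_{k+1}$ has a trajectory $x$ from $\xi$ with $\operatorname{dist}_R(x,x^*)\le1/R$. So (3) and the optimality of $u^*$ give
$$J^h_T(\xi,\cdot)\le J^h_T(\xi,u^*)+2C_0\varepsilon\quad\text{on }D_{k+1}.$$

Suppose that $m_j=\max_{D_j}J^h_T(\xi,\cdot)$ for every $j$. Then
$$J^h_T(\xi,u^*)\le m_1\le\dots\le m_{k+1}\le J^h_T(\xi,u^*)+2C_0\varepsilon.$$
Since $|m_j-M_j(T,h)|\le\varepsilon/k$, this implies (9), contrary to $h\in\mathcal O$.

Hence for some $j$ a maximizer $\mu$ of $J^h_T(\xi,\cdot)$ over $D_j$ has $\varrho(\mu)<j-\frac18$. By (8), $D_j$ contains every control whose trajectory from $\xi$ is within $\delta/8$ of that of $\mu$ on $[0,R]$. Replacing $\mu$ by an ordinary control, as **III** permits, gives the required strong local maximizer.

*5. Proof of (d).* Suppose such a connected set contains $x^*$ and $x$ with $\operatorname{dist}_R(x,x^*)>1/R$. Choose $\xi'$ and $c$ as in step 4, and take $T=T'$. The continuous function $|Y(\cdot)/\delta-c|$ is less than $1$ at $x^*$. By (7), it exceeds $k+2$ at $x$. So it takes each value $j=1,\dots,k+1$ on the set.

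By (8), each $\Sigma_j$ then contains a control that is optimal from $\xi$. By (3), every $m_j$ is within $C_0\omega(T')\le C_0\varepsilon/k$ of the optimal value. Again (9) follows, a contradiction. $\Box$

For $\ell\in\mathbb N\cup\{\infty\}$ we use two conditions.

Condition **IV**$_\ell$: $\liminf_{T\to\infty}\omega(T)\Lambda(T)^{r-1}=0$ for every integer $r$ with $1\le r\le\ell$.

Condition **IV**$'_\ell$: either $\ell=1$, or for every such $r$ there is $p>r-1$ with $\omega=O(\Lambda^{-p})$.

Both conditions hold automatically when $\ell=1$.

**Proposition 1.** *Assume **I–III**.*

*1) Under **IV**$_\ell$, for typical $h\in\mathfrak H^\ell$ every locally optimal trajectory, from every initial state, is recoverable. More precisely, there is a sequence $T_n\to\infty$, common to all locally optimal processes $(x^*,u^*)$, such that $x^*$ is the limit of trajectories of strong local maximizers $u^n$ of $J^h_{T_n}(\xi,\cdot)$, where $\xi=x^*(0)$. These satisfy $J^h_{T_n}(\xi,u^n)\ge J^h_{T_n}(\xi,u^*)$.*

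*2) Under **IV**$'_\ell$, for $h$ in a prevalent subset of $\mathfrak H^\ell$ such maximizers exist for all large $T$, and their trajectories converge to $x^*$ as $T\to\infty$.*

*3) Under **IV**$_{\ell+1}$, for typical $h\in\mathfrak H^\ell$ the set of optimal trajectories from each initial state is totally disconnected.*

*Proof.* We first choose horizons $T_n\le T_n'$ with $T_n\uparrow\infty$, integers $k_n\ge\max\{n,\Lambda(T'_n)\}$, and numbers $\varepsilon_n\ge\max\{\omega(T_n),e^{-k_n}\}$ such that
$$\sum_n\varepsilon_nk_n^{r-1}<\infty\quad\text{for every integer }r,\ 1\le r\le\ell.\tag{11}$$

In case 1, take $T'_n=T_n$, $k_n=\lceil\Lambda(T_n)\rceil$ and $\varepsilon_n=\omega(T_n)+e^{-k_n}$. By **IV**$_\ell$, we can choose $T_n$ with $k_n\ge n$ and $\varepsilon_nk_n^{\min(\ell,n)-1}\le2^{-n}$. In case 3, do the same with $\varepsilon_n=k_n\omega(T_n)+e^{-k_n}$.

In case 2, take $T'_n=T_{n+1}$, $k_n=n+\lceil\Lambda(T_{n+1})\rceil$ and $\varepsilon_n=\omega(T_n)+e^{-k_n}$. Define $T_n$ by $\omega(T_n)=2^{-n}\omega(0)$ if $\ell=1$, and by $\Lambda(T_n)=2^n\Lambda(0)$ otherwise.

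By (11), there are indices $n_1<n_2<\dots$ such that $T_{n_R}\ge R+1$ and
$$C_r(R)\sum_{n\ge n_R}\varepsilon_nk_n^{r-1}\le2^{-R},\qquad r=\min(\ell,R).$$
Put $R_n=R$ for $n_R\le n<n_{R+1}$. For $n\ge n_1$, apply the Lemma to $(R_n,T_n,T'_n,k_n,\varepsilon_n)$. This gives sets $\mathcal O_n$ and random functions $\phi_n$, which we take to be independent.

By (a), the series $\phi=\sum\phi_n$ converges in $\mathfrak H^\ell$ uniformly in the coefficients. Its values form a continuous image of the Hilbert cube, hence a compact set.

Fix $h_0\in\mathfrak H^\ell$. For large $n$ we have $\|h_0\|_1+\sum_i\sup\|\phi_i\|_1\le R_n$. Conditioning on all $\phi_i$ with $i\ne n$ and using (b), we get $\mathsf P(h_0+\phi\notin\mathcal O_n)\le2^{-n}$.

By the Borel–Cantelli lemma, the set $\mathcal A$ of those $h\in\mathfrak H^\ell$ that lie in all but finitely many $\mathcal O_n$ is prevalent. The set $\mathcal G\supset\mathcal A$ of those that lie in infinitely many $\mathcal O_n$ is a prevalent $G_\delta$ set.

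The sets $\{x:\operatorname{dist}_R(x,x^*)\le1/R\}$ form a base of neighbourhoods of $x^*$. So each locally optimal process satisfies the hypotheses of (c) for all large $R$. Assertion 1 now follows from (c) for $h\in\mathcal G$. Assertion 2 follows from (c) for $h\in\mathcal A$, since the intervals $[T_n,T_{n+1}]$ cover a half-line. Assertion 3 follows from (d) for $h\in\mathcal G$. $\Box$

**Sharpness of the conditions.** When the tail decays too slowly, the digits of the initial state can encode a correction that cancels any given small perturbation.

**Proposition 2.** *Let $2\le\ell<\infty$, and suppose that **IV**$_{\ell+1}$ fails. There is a problem in $\mathbb R^2$ that satisfies **I–III**, has data of class $C^\infty$ in $(x,u)$, and has the following property. For every $h$ with $\|h\|_\ell$ small enough, some initial state has an arc of optimal trajectories.*

*If **IV**$_\ell$ also fails, the problem can be chosen so that no trajectory of this arc is recoverable.*

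*Proof.* Put $d=1$ if **IV**$_\ell$ fails and $d=0$ otherwise. Let $p=\ell-d\ge1$, so that $\inf\omega\Lambda^p>0$. Define $t_n$ by $\omega(t_n)=2^{-n}\omega(1)$. Then $t_0=1$ and $2^{n/p}\le C\Lambda(t_n)$.

*1. Coding functions by points.* Let $K$ be the set of $v\in C^p[-2,2]$ whose derivatives of orders $0,\dots,p$ are bounded by $1$. By [11], $K$ has $2^{-n}$-nets $K_n$ in the uniform norm with $\ln|K_n|\le C2^{n/p}$. We may take $K_n\subset K\cap C^\infty$ and $K_0=\{0\}$. Put $r_0=1$ and $r_{n+1}=r_n/(3|K_{n+1}|)$. Then $\ln(1/r_n)\le C2^{n/p}$.

We construct labelled intervals of rank $n$ and length $r_n$, together with functions $w_n(\eta,\zeta)$. The interval of rank $0$ is $[0,1]$, with label $0$. Divide each interval of rank $n$, with label $v$, into equal pieces indexed by $v'\in K_{n+1}$.

Whenever $\|v'-v\|_\infty\le3\cdot2^{-n}$, the closed middle third of the piece becomes an interval of rank $n+1$ with label $v'$. On that piece, let $w_n$ be $(v'-v)(\eta)$ times a rescaled standard bump in $\zeta$. The bump takes values in $[0,1]$, equals $1$ on the middle third, and vanishes near the ends of the piece. Elsewhere put $w_n=0$. These functions are smooth, and
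$$|w_n|\le3\cdot2^{-n},\qquad|\partial_\eta w_n|\le2,\qquad|\partial_\zeta w_n|\le C/r_{n+1}.\tag{12}$$

Suppose that a map $F:[0,1]\to K$ satisfies, for all $n\ge0$,
$$\|F(\zeta)-F(\zeta')\|_\infty\le2^{-n-1}\quad\text{whenever }|\zeta-\zeta'|\le r_n.\tag{13}$$
We claim that
$$\sum_{n\ge0}w_n(\cdot,\zeta)=F(\zeta)\quad\text{for some }\zeta\in[0,1].\tag{14}$$

Take an interval of rank $n$, with label $v$, on which $\|F(\zeta)-v\|_\infty\le2^{1-n}$. The interval of rank $0$ qualifies. Choose $v'\in K_{n+1}$ within $2^{-n-1}$ of one value of $F$ on this interval. Then $\|v'-v\|_\infty\le3\cdot2^{-n}$, so $v'$ labels a subinterval of rank $n+1$. On that subinterval $\|F(\zeta)-v'\|_\infty\le2^{-n}$, by (13).

This gives a nested sequence of intervals. At their common point the partial sums in (14) are the labels, which proves the claim.

*2. The problem.* Let $a=0$ on $[0,1)$. On each $[t_n,t_{n+1})$, let $a$ be the constant for which $E(t)=\exp\int_0^ta$ satisfies $E(t_{n+1})=1/r_{n+1}$. Consider the system
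$$\dot y=\mathbf 1_{[0,1)}(t)\,u,\qquad\dot z=a(t)z,\qquad|u|\le1.$$

Put $b_n=\mathbf 1_{[t_n,t_{n+1})}/(t_{n+1}-t_n)$. Let $W_n=w_n$ if $d=0$, and let $W_n(\eta,\zeta)=\int_0^\eta w_n(\eta',\zeta)\,d\eta'$ if $d=1$. Take a smooth $\vartheta$ supported in $(-2,2)$ and equal to $1$ near $[-1,1]$. Define
$$g=-\frac{u^2}2\mathbf 1_{[0,1)}(t)+\vartheta(y)\Big[b_0(t)\Big(\frac{y^2}2+8y\Big)+\sum_{n\ge0}b_{n+1}(t)\Big(W_n\Big(y,\frac z{E(t)}\Big)-4\cdot2^{-n}y\Big)\Big].$$

By (12), on $[t_n,t_{n+1})$ the function $g$ is bounded by $C2^{-n}b_n$ and has Lipschitz constant at most $Cb_n$. For $T$ in this interval, the tail of $g$ is thus $O(2^{-n})=O(\omega(T))$. We can also choose $L$ with
$$\int_0^TL\,dt\le C(n+1)+\ln(1/r_{n+1})\le C\Lambda(T).$$
So **I** and **II** hold. Condition **III** holds because $f$ is affine and $g$ is concave in $u$.

*3. The effect of $h$.* Assume that $\omega(0)\|h\|_\ell\le\frac14$. For $|\eta|\le2$ and $\zeta\in[0,1]$, put
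$$H(\eta,\zeta)=\max_\theta\int_0^1\Big[h(t,\eta t+\theta(t),\zeta)-\frac{\dot\theta^2}2\Big]dt+\int_1^\infty h(t,\eta,\zeta E(t))\,dt,$$
where $\theta\in W^{1,2}[0,1]$ vanishes at both ends. A maximizer exists by the direct method. It solves
$$\ddot\theta=-h_y(t,\eta t+\theta,\zeta),\qquad\theta(0)=\theta(1)=0,\tag{15}$$
and so $|\dot\theta|\le\frac14$.

The Green function of (15) is bounded by $\frac14$, and $\int_0^1|h(t)|_2\,dt\le\frac14$. The integral form of (15) is therefore a contraction in $C[0,1]$. By the implicit function theorem, its unique solution $\theta_{\eta,\zeta}$ is of class $C^{\ell-1}$ in $(\eta,\zeta)$, with derivatives bounded independently of $h$. The envelope formula gives
$$H_\eta=\int_0^1t\,h_y(t,\eta t+\theta_{\eta,\zeta}(t),\zeta)\,dt+\int_1^\infty h_y(t,\eta,\zeta E(t))\,dt.\tag{16}$$

Put $F(\zeta)=-\partial_\eta^dH(\cdot,\zeta)$. The definition of $H$ and (16) show that $\|F(\zeta)\|_{C^p}\le C\|h\|_\ell$ and
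$$\|F(\zeta)-F(\zeta')\|_\infty\le C\int_0^\infty|h(t)|_\ell\min\{1,E(t)|\zeta-\zeta'|\}\,dt.$$
If $|\zeta-\zeta'|\le r_n$, split this integral at $t_0,\dots,t_n$ and use $r_n/r_{j+1}\le3^{j+1-n}$. The right side is then at most
$$C\|h\|_\ell\Big(3^{-n}+\sum_{j<n}2^{-j}3^{j+1-n}+2^{-n}\Big)\le C'\|h\|_\ell\,2^{-n}.$$
For small $\|h\|_\ell$, the map $F$ thus takes values in $K$ and satisfies (13). Fix $\zeta$ as in (14), and let $\xi=(0,\zeta)$.

*4. The optimal trajectories.* An admissible trajectory has $y=\eta t+\theta(t)$ on $[0,1]$ and $y=\eta$ afterwards, where $|\eta|\le1$. We have $\int_0^1u^2=\eta^2+\int_0^1\dot\theta^2$ and $\sum4\cdot2^{-n}=8$. Its payoff is therefore at most
$$\sum_nW_n(\eta,\zeta)+H(\eta,\zeta),$$
with equality when $\theta=\theta_{\eta,\zeta}$. By (14), this bound does not depend on $\eta$.

For $|\eta|\le\frac12$ the choice $\theta=\theta_{\eta,\zeta}$ is admissible, hence optimal. The trajectories with $|\eta|\le\frac14$ form the required arc.

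*5. Absence of extremals when $d=1$.* Suppose that a $T$-extremal from $\xi$ has $T\ge t_1$ and $\eta=y(1)\in[-\frac12,\frac12]$. On $[0,1)$ we have $\dot\psi_y=-h_y$, and $u$ is the projection of $\psi_y$ onto $[-1,1]$. So $u$ differs from its mean $\eta$ by at most $\frac14$, and hence $u=\psi_y$. It follows that (15) holds and that
$$\psi_y(1)=\eta-\int_0^1t\,h_y\,dt.$$

For $t\ge1$ we have $\dot\psi_y=-(g+h)_y$. Also $\int_1^\infty g_y\,dt=\eta+\sum w_n(\eta,\zeta)$. By (14) and (16), $\psi_y(1)=\int_1^\infty(g+h)_y\,dt$.

Let $T\in[t_{n+1},t_{n+2})$. By (12), $g_y\le-2^{-j}b_{j+1}$ on each $[t_{j+1},t_{j+2})$. Therefore
$$\psi_y(T)=\int_T^\infty(g+h)_y\,dt\le-2^{-n}+\|h\|_\ell\,\omega(t_{n+1})<0.$$
This contradicts $\psi(T)=0$. So every $T$-extremal from $\xi$ with $T\ge t_1$ has $|y(1)|>\frac12$, and no trajectory of the arc is recoverable. $\Box$

**Corollary 1.** *For $\ell\in\mathbb N\cup\{\infty\}$ the following are equivalent.*

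*1) Condition **IV**$_\ell$ holds.*

*2) In every problem satisfying **I–III**, for typical $h\in\mathfrak H^\ell$, all locally optimal trajectories from all initial states are recoverable.*

*3) In every such problem, for a dense set of $h\in\mathfrak H^\ell$, all optimal trajectories from all initial states are recoverable.*

*For $\ell\ge2$, Condition **IV**$_{\ell+1}$ is likewise necessary and sufficient for the optimal sets to be totally disconnected, at all initial states and for typical $h$, in every such problem.*

*Proof.* Combine Propositions 1 and 2, recalling that **IV**$_1$ always holds. If **IV**$_\infty$ fails, then **IV**$_r$ fails for some finite $r\ge2$. The ball of $\mathfrak H^r$ given by Proposition 2 meets $\mathfrak H^\infty$ in a nonempty open set. $\Box$

For example, take uniformly Lipschitz dynamics with $f(t,0,u)$ bounded, and a bounded Lipschitz utility discounted by $(1+t)^{-\gamma}$, $\gamma>1$. Such problems belong to the class with $\Lambda=1+T$ and $\omega=(1+T)^{1-\gamma}$. For this class the criterion reads $\gamma>\ell$. When $2\le\ell<\gamma\le\ell+1$, arcs of optimal trajectories can survive every small perturbation, and yet for typical $h$ each trajectory on them is recoverable. With exponential discounting, **IV**$'_\infty$ holds.

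**Corollary 2.** *Assume **I–III** and **IV**$_\ell$, and let $f_x,g_x$ exist and be continuous in $(x,u)$. For typical $h\in\mathfrak H^\ell$, every optimal trajectory $x^*$ is generated by an optimal $\mu\in\Pi$ that has a multiplier $(\lambda,\psi)\ne0$ satisfying (6), averaged over $\mu$, on $\mathbf T$. The quadruple $(x^*,\mu,\lambda,\psi)$ is a limit of solutions $(x^n,u^n,\lambda^n,\psi^n)$ of the full system (1), (6) on $[0,T_n]$, with $x^n(0)=x^*(0)$, $\psi^n(T_n)=0$ and $T_n\to\infty$.*

*Proof.* Take the extremals of Proposition 1 and extend their controls arbitrarily to $\mathbf T$. Normalize them by $\lambda^n+|\psi^n(0)|=1$. By the compactness of $\Pi$, Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges. The integral forms of the relations (6) pass to the limit on every bounded interval. The limit control $\mu$ generates $x^*$. It is optimal by (3) and the inequality $J^h_{T_n}(\xi,u^n)\ge J^h_{T_n}(\xi,u^*)$. $\Box$

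Multipliers obtained as limits of adjoint arcs that vanish at large times go back to Seierstad [14, Theorem 8.1]. Their necessity was proved in much greater generality in [9, Theorem 2]; see also [10]. There the control is frozen at the optimal one, and the approximating arcs are not required to satisfy the maximum condition. The finite-horizon problems of Aseev and Kryazhimskii [2] contain a penalty built from the optimal control. In Corollary 2 the approximations solve the truncated problem's own Pontryagin system, which can be written down without knowing the optimum. In return, the conclusion holds only for typical payoffs, and the Example shows that some exceptions are unavoidable.

Approximation of an isolated optimum by local optima of nearby problems is a standard compactness fact; see [12], and [6, §6] for horizon truncation in parabolic problems. Generic uniqueness theorems such as [5] exclude a set of initial states. The use of one perturbation for a whole finite-dimensional family of problems is due to Bernard and Contreras [3], in Aubry–Mather theory. Proposition 1 cannot be deduced from generic isolation of optima, since by Proposition 2 isolation can fail on an open set of $h$ under its hypotheses. The conditioning on one coefficient in the Lemma is borrowed from the isolation lemma [13]. The nested intervals in Proposition 2 follow the idea of a blender [4].

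**Remark.** The criterion concerns the spaces $\mathfrak H^\ell$, in which size is measured by an integral over time, as in **I** and **II**. No threshold is claimed for perturbations that are small uniformly in $t$. Nor is necessity claimed for the narrower class of problems in which the $x$-derivatives of $g$ up to order $\ell$ also have tails $O(\omega)$. State constraints are not covered.

## References

[1] D. V. Khlopin, An infinite-horizon optimal control problem and the stability of the adjoint variable (in Russian), arXiv:1012.3592.

[2] S. M. Aseev, A. V. Kryazhimskii, The Pontryagin maximum principle and optimal economic growth problems, Proc. Steklov Inst. Math. 257 (2007).

[3] P. Bernard, G. Contreras, A generic property of families of Lagrangian systems, Ann. of Math. 167 (2008), 1099–1108.

[4] C. Bonatti, L. J. Díaz, Persistent nonhyperbolic transitive diffeomorphisms, Ann. of Math. 143 (1996), 357–396.

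[5] A. Bressan, M. Mazzola, K. T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, arXiv:2501.10572.

[6] E. Casas, K. Kunisch, Infinite horizon optimal control problems with discount factors, arXiv:2604.21577.

[7] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[8] B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217–238.

[9] D. V. Khlopin, Necessity of vanishing shadow price in infinite horizon control problems, arXiv:1207.5358.

[10] D. V. Khlopin, Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions, arXiv:1910.12092.

[11] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14:2 (1959), 3–86.

[12] R. V. Kohn, P. Sternberg, Local minimisers and singular perturbations, Proc. Roy. Soc. Edinburgh A 111 (1989), 69–84.

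[13] K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987), 105–113.

[14] A. Seierstad, Necessary conditions for nonsmooth, infinite-horizon optimal control problems, J. Optim. Theory Appl. 103 (1999), 201–230.

[15] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, 1972.
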